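# On the Expected and Smoothed Complexity of Exact Maximum-Likelihood Decoding for Asymptotically Good LDPC Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Xu and Hassibi showed that certain asymptotically good low density parity check (LDPC) codes admit exact maximum-likelihood (ML) decoding in expected polynomial time over a binary symmetric channel whose flipping probability $p$ is sufficiently small. In this paper, we show that only an arbitrarily short interval of values of $p$ needs to be excluded. More precisely, for any $0<p_0<p_1\le 1/2$ and any rate below the capacity at $p_0$, there exist asymptotically good LDPC codes and a deterministic decoder that returns a nearest codeword on every input, using polynomial storage. For $p\le p_0$, its expected running time is linear in the code length $n$ and its error probability is exponentially small. For $p_1\le p\le 1/2$, a range that includes all noise levels beyond the Shannon limit when $p_1$ is close to $p_0$, its expected running time is $O(n^4)$. The second bound holds even when the noise is added to an arbitrary word instead of a codeword. Hence, for every rate and every fixed perturbation probability, there are asymptotically good LDPC codes whose nearest codeword problem has polynomial smoothed complexity. The codes come from a random construction and depend on $p_0$ and $p_1$. No polynomial bound is claimed between these two values.

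## I. Introduction

Over a binary symmetric channel (BSC) with flipping probability $p<1/2$, ML decoding asks for a codeword nearest to the received word in Hamming distance. We keep this meaning at $p=1/2$. The problem is NP-hard for general linear codes [1], and hardness persists under preprocessing [2] and for Reed-Solomon codes [3]. It is easy for direct sums of short codes, but these have small minimum distance. The interesting case is that of asymptotically good families, whose rate and relative distance stay bounded away from zero.

Xu and Hassibi [4] proved that for every rate $R$ there are a threshold $p^*>0$ and a family of expander codes [5] with expected polynomial ML complexity for $p<p^*$. They run a polynomial-time decoder that can certify its answer, and search the whole codebook if it fails. With failure probability $P_f(n)$, the expected complexity is

$$\mathrm{poly}(n)\,\bigl(1+P_f(n)\,2^{nR}\bigr). \tag{1}$$

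The storage is polynomial. However, the failure exponent must exceed the rate, which confines the result to weak noise.

Two recent papers go further. Zhao, Yuan and Liu [6] obtain expected linear time and linear storage for every LDPC code, provided $p$ is below a small constant depending on the degrees. Silas [7], using the subexponential counting algorithm of [8], finds a nearest codeword of any LDPC code in worst-case time $2^{O(n/\sqrt{\log n})}$. This can replace the factor $2^{nR}$ in (1). Feldman and Stein [9] gave capacity-approaching expander codes with a certifying decoder and exponentially small $P_f(n)$, so [7] and [9] together already yield expected polynomial time at every rate below capacity. That combination does not come with a polynomial bound on storage.

All these polynomial bounds concern a received word from which the transmitted codeword can be recovered. They do not apply beyond the Shannon limit, or to a random word, or to a perturbation of a word chosen by an adversary. To our knowledge, no asymptotically good binary family was known to have an expected polynomial-time exact decoder in any of these three cases.

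We handle all three, together with the reliable regime, by one family of codes and one decoder. Fix $0<p_0<p_1\le1/2$ and $0<R<1-h(p_0)$, where $h$ is the binary entropy function. We obtain asymptotically good LDPC codes of rate at least $R$ for which exact decoding takes

- expected time $O(n)$ when a codeword is sent over a BSC with $p\le p_0$;
- expected time $O(n^4)$ when *any word of* $F_2^n$ is sent over a BSC with $p_1\le p\le1/2$.

The second statement is the main contribution. Since $p_1$ may be arbitrarily small, it bounds the smoothed complexity in the sense of Spielman and Teng [10]. The first strengthens the consequence of [7] and [9] to linear time with polynomial storage. Neither proof uses [7] or [8].

The idea behind the second statement is that strong noise creates ties. We concatenate a short inner code with outer codes of very high rate. Many received blocks then have two nearest inner codewords, and choosing between them costs nothing. These choices suffice to satisfy almost all outer checks by linear algebra. The other checks fall into small clusters, which can be optimized separately.

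Several ingredients are borrowed. Protecting each information bit of an inner code by its own outer code is Pinsker's scheme [11], and outer codes of unequal strength go back to Blokh and Zyablov [12]. Our optimality test is of the kind used in generalized minimum distance decoding [13], [14]. Solving parity checks with free coordinates is familiar from coding for defective memories [15] and erasure quantization [16]. Clusters are counted as in [6], [17]. Our constants are very large, and the algorithms are not intended for practical use.

Section II constructs the codes. Section III treats $p\le p_0$, and Section IV treats $p\ge p_1$. Section V combines the two decoders and compares the result with the worst case.

## II. CONSTRUCTION OF THE CODES

Throughout, $p_0,p_1,R$ are fixed as above, logarithms are binary, and

$$I_0=1-h(p_0),\qquad q=\frac{p_1-p_0}{1-2p_0}\in(0,\tfrac12].$$

We write $|\cdot|$ for Hamming weight, $d_H$ for Hamming distance, and $\mathbf Z_p$ for a vector of independent Bernoulli($p$) bits. A family is LDPC if it has parity check matrices of bounded row and column weight. Time is measured on a random access machine with $O(\log n)$-bit words, which is given the Tanner graphs.

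The inner length $b$ is a sufficiently large constant. After $b$ is fixed, the number $N$ of inner blocks tends to infinity. Constants in bounds involving $N$ or $n$ may depend on $p_0,p_1,R,b$, but not on $p$ or on the word sent.

### A. The inner code

For a linear code $B\subseteq F_2^b$, define the margin of an error pattern by

$$M_B(\mathbf e)=\min_{\mathbf v\in B\setminus\{0\}}\bigl(|\mathbf e+\mathbf v|-|\mathbf e|\bigr).$$

We need a code that has a large margin at $p_0$, but no linear function of which can be predicted reliably at $p_1$.

*Lemma 1:* There are constants $0<\alpha,\eta<1$ such that, for all large $b$, some linear code $B\subseteq F_2^b$ of dimension $k\ge (R+I_0)b/2$ has only even-weight codewords and satisfies the following.

1) For $p\le p_0$, we have $\Pr[M_B(\mathbf Z_p)\le\eta b]\le2^{-\alpha b}$.
2) For $p_1\le p\le1/2$ and every nonzero linear map $\lambda:B\to F_2$, we have $H(\lambda(\mathbf X)\mid\mathbf X+\mathbf Z_p)\ge q$, where $\mathbf X$ is uniform on $B$.

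*Proof:* Let $\kappa=q(I_0-R)/4$. Choose $\eta>0$ with $p_0+2\eta<1/2$ and $h(p_0+2\eta)\le h(p_0)+\kappa/4$. Define $B_0$ by the overall parity check and $\lceil(h(p_0)+\kappa/2)b\rceil$ independent uniformly random checks. For large $b$, its dimension is at least $(I_0-\kappa)b$.

If $|\mathbf e|\le(p_0+\eta)b$ and $M_{B_0}(\mathbf e)\le\eta b$, then another word of weight at most $(p_0+2\eta)b$ has the same syndrome as $\mathbf e$. For fixed $\mathbf e$, a union bound gives this probability at most $2^{-\kappa b/4}$. Also $\Pr[|\mathbf Z_{p_0}|>(p_0+\eta)b]\le e^{-2\eta^2b}$. So we can fix $B_0$ satisfying 1) at $p_0$, with $\alpha$ independent of $b$. The margin cannot decrease when errors are removed or when we pass to a subcode. Hence every subcode of $B_0$ satisfies 1) for all $p\le p_0$.

For a linear subcode $B\subseteq B_0$ and $\mathbf X$ uniform on $B$, put

$$Q_p(B)=H(\mathbf X\mid\mathbf X+\mathbf Z_p),\qquad D_p(B)=b-H(\mathbf X+\mathbf Z_p)\ge0.$$

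Then

$$Q_p(B)=\dim B-b(1-h(p))+D_p(B). \tag{2}$$

By 1) and Fano's inequality, $Q_{p_0}(B)\le1+b2^{-\alpha b}\le2$.

The output at $p_1$ can be obtained from the output $\mathbf Y$ at $p_0$ by keeping each coordinate with probability $1-2q$ and replacing the others by uniform bits. For a fixed set $S$ of kept coordinates, the chain rule gives $H(\mathbf Y_S)\ge\sum_{i\in S}H(Y_i\mid Y_1,\dots,Y_{i-1})$. Conditioning on $S$ and averaging, the new output has entropy at least $(1-2q)H(\mathbf Y)+2qb$. Thus

$$D_{p_1}(B)\le(1-2q)D_{p_0}(B). \tag{3}$$

Now choose $B\subseteq B_0$ to maximize $Q_{p_1}(B)-q\dim B$. By (2), it also maximizes $(1-q)\dim B+D_{p_1}(B)$. Write $\dim B=I_0b-x$. Then $D_{p_0}(B)\le x+2$ by (2). Using (3) and comparing $B$ with $B_0$,

$$(1-q)(I_0b-x)+(1-2q)(x+2)\ge(1-q)(I_0-\kappa)b.$$

So $qx\le\kappa b+2$, which gives the claimed dimension for large $b$.

Finally, let $\lambda\ne0$. The chain rule and translation symmetry give

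$$Q_{p_1}(B)=H(\lambda(\mathbf X)\mid\mathbf X+\mathbf Z_{p_1})+Q_{p_1}(\ker\lambda).$$

By maximality of $B$, the first term on the right is at least $q$. A BSC with larger $p\le 1/2$ is a degraded version of this one, so 2) follows. ∎

We next turn unpredictability into ties.

*Lemma 2:* Let $\beta\in(0,1/2)$ satisfy $h(\beta)=q$. Let $\mathbf w\in F_2^b$ be arbitrary, let $p_1\le p\le1/2$, and let $\lambda:B\to F_2$ be linear and nonzero. With probability at least $\beta/(b+1)$, the map $\lambda$ takes both values on the set of codewords of $B$ nearest to $\mathbf w+\mathbf Z_p$.

*Proof:* Put $f(\mathbf y)=d_H(\mathbf y,\lambda^{-1}(1))-d_H(\mathbf y,\lambda^{-1}(0))$. The event in question is $f(\mathbf w+\mathbf Z_p)=0$. Since all codewords have even weight, $f$ takes even values. Flipping one bit changes $f$ by at most 2, so $f$ cannot change sign along a path in the cube without vanishing. Moreover,

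$$f(\mathbf y+\mathbf v)=(-1)^{\lambda(\mathbf v)}f(\mathbf y)\qquad(\mathbf v\in B).$$

Let $\pi_+$ and $\pi_-$ be the probabilities that $f(\mathbf w+\mathbf Z_p)$ is positive and negative. Given $\mathbf Y=\mathbf X+\mathbf Z_p$, guess $\lambda(\mathbf X)=0$ exactly when $f(\mathbf w+\mathbf Y)>0$. This guess is right with probability at least $\pi_+$, and the opposite guess is right with probability at least $\pi_-$. By Lemma 1 and Fano's inequality, every guess is wrong with probability at least $\beta$. Hence $\pi_+,\pi_-\le1-\beta$.

Take two independent copies $\mathbf Z,\mathbf Z'$ of $\mathbf Z_p$. The values $f(\mathbf w+\mathbf Z)$ and $f(\mathbf w+\mathbf Z')$ have the same nonzero sign with probability $\pi_+^2+\pi_-^2\le1-\beta$. Otherwise, $f$ vanishes at one of the $b+1$ words met while replacing the coordinates of $\mathbf Z$ by those of $\mathbf Z'$ from left to right. Each of these words is distributed as $\mathbf w+\mathbf Z_p$, and a union bound finishes the proof. ∎

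To select a tie deterministically, we append $\lceil\log b\rceil$ zero coordinates to every codeword of $B$. We keep the name $B$ and call the new length $b'$. The extra coordinates add the same amount to the distances from a received block to all codewords. Margins will always refer to the first $b$ coordinates.

Given a received block, let $\mathbf z$ be its lexicographically first nearest codeword. By a fixed rule, list a maximal linearly independent subset of

$$\{\mathbf v+\mathbf z:\mathbf v\text{ is a nearest codeword}\}.$$

The list has at most $b$ entries. Read the extra received bits as an index into it, and let $\mathbf d$ be the selected entry, or $0$ if there is none. Then $\mathbf z$ and $\mathbf z+\mathbf d$ are both nearest codewords.

In the event of Lemma 2, $\lambda$ equals 1 on some entry of the list. The extra bits are independent of the others, and they select this entry with probability at least $p_1^{\lceil\log b\rceil}$. So there is a constant $K\ge1$, independent of $b$, such that

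$$\Pr[\lambda(\mathbf d)=1]\ge\tau:=b^{-K} \tag{4}$$

for every $\lambda\neq0$, every word of $F_2^{b'}$ sent, and every $p\in[p_1,1/2]$.

### B. The outer codes

Fix $k$ information coordinates of $B$. In a word $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)\in B^N$, each information coordinate gives a binary sequence of length $N$, which we call a *plane*. The $k$ planes determine $\mathbf x$. Set

$$\gamma=2^{-17}\alpha\eta,\qquad j_0=\lceil(K+4)\log b\rceil,\qquad \mu=2^{-7},\qquad \nu=2^{-9}b^{-2}.$$

For $j=j_0,j_0+1,\dots$, assign $\lfloor\gamma b/j\rfloor$ planes to *level* $j$ until the planes run out. Let $j_1$ be the last level, which may be incomplete. With $\Lambda=\lceil e^{2/\gamma}\rceil$ and $b$ large,

$$\sum_{j=j_0}^{\Lambda j_0}\lfloor\gamma b/j\rfloor\ge\gamma b\ln\Lambda-\Lambda j_0\ge b\ge k.$$

Thus $j_1\le\Lambda j_0$. Since $\Lambda$ and $K$ do not depend on $b$,

$$2^{j_1}\le b^{O(1)}. \tag{5}$$

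Let $N$ be a multiple of $2^{j_1+8}$. Each plane of level $j$ is given its own Tanner graph on the $N$ blocks, with odd left degree $c_j=16j+1$ and check degree $2^j$. The code $C$, of length $n=b'N$, consists of the words of $B^N$ whose planes satisfy all these *outer checks*.

For large $b$, each block meets at most $17j_1k\le b^2$ outer checks. The number of outer checks of level at least $j$ is at most

$$\sum_{l\ge j}\frac{\gamma b}{l}\cdot17l\cdot2^{-l}N\le s_j:=\alpha\eta b\,2^{-j-11}N. \tag{6}$$

In particular, for large $b$ the total number $m$ of outer checks satisfies

$$m\le b^{-K-3}N\le\tau\nu N/12. \tag{7}$$

Let $U$ be a set of outer checks, possibly from several planes. Write $\mathrm{vol}(U)$ for the sum of their degrees and $\Gamma(U)$ for the set of adjacent blocks. A block joined to $U$ by exactly one edge is a *unique neighbor* of $U$. The sum of the checks in $U$, evaluated at $\mathbf x$, has the form $\sum_i\lambda_{U,i}(\mathbf x_i)$ with linear maps $\lambda_{U,i}:B\to F_2$. We have $\lambda_{U,i}\ne0$ exactly when, in some plane, an odd number of edges join $i$ to $U$.

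*Lemma 3:* For large $N$, the Tanner graphs can be chosen without multiple edges so that the following hold.

1) In each plane of level $j$, every nonempty set $S$ of at most $2^{-j-6}N$ blocks has more than $3c_j|S|/4$ neighboring checks.
2) Every $U$ with $\mathrm{vol}(U)\le\mu N$ has at least $\mathrm{vol}(U)/2$ unique neighbors.
3) Every $U$ with $\mathrm{vol}(U)\ge\mu N/2$ has $\lambda_{U,i}\ne0$ for at least $\nu N$ blocks $i$.

*Proof:* Independently in each plane, match the sockets of the blocks to those of the checks uniformly at random. The degrees and the number of planes are fixed, so the probability of having no multiple edge is bounded away from zero [18]. It suffices to show that each property fails with probability $o(1)$. For $j\ge3$ and $x=32\cdot2^js/N\le1/2$, we will use

$$\binom Ns x^{4js}\le\bigl(32e\,2^jx^{4j-1}\bigr)^s\le x^s. \tag{8}$$

The sum of $x^s$ over these values of $s\ge1$ is $o(1)$, since each term tends to zero and is at most $2^{-s}$.

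For 1), let $|S|=s$ and expose the $c_js$ edges of $S$ in turn. Each reaches a previously reached check with conditional probability at most $2\cdot2^js/N$. Failure requires at least $c_js/4$ such repeats, which has probability at most

$$2^{c_js}(2\cdot2^js/N)^{c_js/4}=x^{c_js/4}\le x^{4js}.$$

Now apply (8).

For 2), let $|U|=s\ge1$ and $v=\mathrm{vol}(U)$, and expose the $v$ edges of $U$. Each reaches a previously reached block with conditional probability at most $2v/N$. If there are fewer than $v/4$ repeats, there are more than $v/2$ unique neighbors. So the failure probability is at most $(32v/N)^{v/4}$. This expression decreases in $v$ on $(0,\mu N]$, and $v\ge2^{j_0}s$. Since $2^{j_0}\ge16j_0$, it is at most $x^{4j_0s}$, where $x=32\cdot2^{j_0}s/N\le1/4$. As $m\le N$, (8) applies again.

For 3), there are at most $b^2N$ edges in all. Hence $U$ holds a fraction $\phi\ge2\nu$ of the edges of some plane, say of level $j$. These edges occupy a uniformly random set of block sockets of density $\phi$. Suppose instead that each socket were selected independently with probability $\phi$. Because $c_j$ is odd, each block would have an odd number of selected sockets with probability

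$$\tfrac12\bigl(1-(1-2\phi)^{c_j}\bigr)\ge\min(\phi,\tfrac12)\ge2\nu.$$

By the Chernoff bound, fewer than $\nu N$ blocks would be odd with probability at most $e^{-\nu N/4}$. Conditioning the number of selected sockets to equal its mean, which is also its mode, costs a factor of at most $c_jN+1$. The total failure probability is at most $2^m(b^2N+1)e^{-\nu N/4}$, which is $o(1)$ by (7). ∎

Fix such graphs. We use the following result of Sipser and Spielman [5]. Suppose that a Tanner graph has bounded degrees and left degree $c$, and that every nonempty set $S$ of at most $u$ variables has more than $3c|S|/4$ neighbors. Then sequential bit flipping stops in linear time on every input, and corrects every pattern of fewer than $u/2$ errors. In a plane of level $j$, it therefore corrects

$$t_j=2^{-j-8}N$$

errors.

*Lemma 4:* The codes $C$ form an asymptotically good LDPC family of rate at least $R$.

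*Proof:* All inner and outer checks have bounded weight, and each bit lies in a bounded number of them. By (7) and Lemma 1, the rate is at least $(k-1)/b'\ge R$ for large $b$. A nonzero codeword has a nonzero plane, whose weight exceeds $t_{j_1}=\Omega(n)$. ∎

### C. Exact search with polynomial storage

For a received word $\mathbf y=(\mathbf y_1,\dots,\mathbf y_N)$, let $\mathbf z_i,\mathbf d_i$ be the vectors defined above for block $i$, and let $\mathbf z=(\mathbf z_1,\dots,\mathbf z_N)$. Define the costs

$$\ell_i(\mathbf v)=d_H(\mathbf y_i,\mathbf v)-d_H(\mathbf y_i,\mathbf z_i)\in\{0,\dots,b\},\qquad \ell(\mathbf x)=\sum_i\ell_i(\mathbf x_i).$$

ML decoding is the minimization of $\ell$ over $C$. The next lemma is the standard summation over the dual code [19], used to save space as in [20].

*Lemma 5:* Let $A$ be a set of outer checks and $J\supseteq\Gamma(A)$ a set of blocks, and let $V_i\subseteq B$ for $i\in J$. We can find a cheapest assignment $\mathbf x_i\in V_i$, $i\in J$, that satisfies $A$, or report that none exists, in time $2^{|A|}\mathrm{poly}(|A|+|J|)$ and storage $\mathrm{poly}(|A|+|J|)$.

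*Proof:* By orthogonality of characters, the generating polynomial of the costs of the satisfying assignments is

$$2^{-|A|}\sum_{U\subseteq A}\ \prod_{i\in J}\ \sum_{\mathbf v\in V_i}(-1)^{\lambda_{U,i}(\mathbf v)}\xi^{\ell_i(\mathbf v)}.$$

Accumulate the outer sum one term at a time. The degrees are at most $b|J|$, and the coefficients have $O(|A|+|J|)$ bits. The lowest nonzero term gives the minimum cost. Fixing the blocks one by one recovers a minimizer with at most $2^k|J|$ further evaluations. ∎

## III. EXPECTED LINEAR COMPLEXITY EXACT ML DECODING FOR $p\le p_0$

Instead of the single exhaustive search in (1), we use a sequence of searches of increasing cost. Each is needed rarely enough to pay for itself.

**Algorithm A**

1) Compute $\mathbf z$ and the gaps $g_i=\min_{\mathbf v\in B,\,\mathbf v\ne\mathbf z_i}\ell_i(\mathbf v)$. For each level $j$, let $G_j$ be the sum of the $t_j$ smallest gaps.
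2) Apply bit flipping to each plane of $\mathbf z$. Let $\hat{\mathbf x}\in B^N$ have the resulting planes.
3) For $j=j_1,j_1-1,\dots,j_0$, perform *stage $j$*: find a cheapest $\mathbf x\in C$ that agrees with $\hat{\mathbf x}$ on all planes of level at most $j$. If it exists and $\ell(\mathbf x)<G_j$, output it and stop.
4) Otherwise perform *stage $j_0-1$*: output a cheapest word of $C$, found by Lemma 5.

Steps 1) and 2) take time $O(N)$, since the gaps are bounded integers. So does stage $j_1$, whose only candidate is $\hat{\mathbf x}$. In stage $j-1$, we verify the checks of the fixed planes and apply Lemma 5 to the checks of level at least $j$. By (6), this takes time $2^{s_j}\mathrm{poly}(N)$.

*Lemma 6:* Algorithm A returns a nearest codeword on every input.

*Proof:* This is clear for step 4). Suppose that stage $j\ge j_0$ outputs $\mathbf x$, and let $\mathbf x^*$ be a nearest codeword. Then $\ell(\mathbf x^*)\le\ell(\mathbf x)<G_j$, so $\mathbf x^*$ differs from $\mathbf z$ in fewer than $t_j$ blocks. Since $t_l\ge t_j$ for $l\le j$, bit flipping recovers every plane of $\mathbf x^*$ of level at most $j$. Thus $\mathbf x^*$ was a candidate in stage $j$, and $\ell(\mathbf x)\le\ell(\mathbf x^*)$. ∎

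*Theorem 1:* If any codeword of $C$ is sent over a BSC with $p\le p_0$, then Algorithm A has expected running time $O(n)$ and returns that codeword with probability $1-2^{-\Omega(n)}$.

*Proof:* Let $\mathbf x^0$ be sent. Call a block *weak* if its error pattern has margin at most $\eta b$, and let $W$ be the number of weak blocks. Every other block has $\mathbf z_i=\mathbf x_i^0$ and $g_i>\eta b$.

Put $w_j=\eta t_j/2$ and suppose that $W<w_j$. Then $\mathbf x^0$ differs from $\mathbf z$ in fewer than $t_j$ blocks, so it is a candidate in stage $j$. Moreover,

$$G_j\ge(t_j-W)\eta b\ge\eta bt_j/2>bW\ge\ell(\mathbf x^0).$$

Hence the algorithm stops no later than stage $j$. It follows that stage $j-1$ is reached only if $W\ge w_j$.

The blocks are weak independently, each with probability at most $2^{-\alpha b}$. By (5), $eN/w_j\le b^{O(1)}\le2^{\alpha b/2}$ for large $b$. The Chernoff bound gives

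$$\Pr[W\ge w_j]\le\left(\frac{eN2^{-\alpha b}}{w_j}\right)^{w_j}\le2^{-\alpha bw_j/2}=2^{-2s_j}.$$

Each $s_j$ is a positive constant times $N$. So the expected time is at most

$$O(N)+\sum_{j=j_0}^{j_1}2^{-2s_j}\,2^{s_j}\,\mathrm{poly}(N)=O(N).$$

If $W<w_{j_1}$, then stage $j_1$ outputs $\hat{\mathbf x}=\mathbf x^0$. The error probability is therefore at most $2^{-2s_{j_1}}$. ∎

## IV. EXPECTED POLYNOMIAL COMPLEXITY EXACT ML DECODING FOR $p\ge p_1$

We now let $\mathbf y=\mathbf w+\mathbf Z_p$, where $\mathbf w\in F_2^n$ is arbitrary and $p_1\le p\le1/2$. The vectors $\mathbf d_1,\dots,\mathbf d_N$ are independent and satisfy (4). Replacing $\mathbf z_i$ by $\mathbf z_i+\mathbf d_i$ does not change the cost. The algorithm sets aside some checks for exact optimization and satisfies all the others by such replacements.

Call two outer checks *adjacent* if they meet a common block. Connectedness of sets of checks refers to this relation.

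**Algorithm B**

1) Compute all $\mathbf z_i$ and $\mathbf d_i$, and set $T=\emptyset$.
2) While there is a nonempty set $U$ of outer checks, disjoint from $T$, such that
$$\lambda_{U,i}(\mathbf d_i)=0\quad\text{for all }i\notin\Gamma(T), \tag{9}$$
find one by Gaussian elimination and replace $T$ by $T\cup U$.
3) For each connected component $A$ of $T$, use Lemma 5 to give the blocks of $\Gamma(A)$ a cheapest assignment satisfying $A$.
4) For $i\notin\Gamma(T)$, set $\mathbf x_i=\mathbf z_i+\theta_i\mathbf d_i$. Solve for $\theta_i\in F_2$ so that all outer checks outside $T$ hold, and output $\mathbf x$.

*Lemma 7:* Algorithm B returns a nearest codeword on every input. Apart from step 3), it takes time $O(N^4)$.

*Proof:* Consider the relaxed problem of minimizing $\ell$ over $B^N$ subject only to the checks in the final set $T$. It is feasible, as the zero word shows. Distinct components of $T$ have disjoint neighborhoods, and blocks outside $\Gamma(T)$ can be given cost zero. So step 3) attains the optimum of the relaxed problem, which is a lower bound on the cost of every codeword.

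The system in step 4) has a row for each check $a\notin T$, a column for each block $i\notin\Gamma(T)$, and entries $\lambda_{\{a\},i}(\mathbf d_i)$. A linear dependence among its rows is exactly a set $U$ as in (9). Since step 2) has ended, the rows are independent, and the system is solvable for every right-hand side. Its solution changes neither the cost nor any check in $T$. The output is therefore a codeword meeting the lower bound.

There are at most $m+2$ Gaussian eliminations, each taking time $O(N^3)$. ∎

It remains to bound the expected cost of step 3). Call a set $A$ of outer checks *silent* if $\lambda_{A,i}(\mathbf d_i)=0$ for every unique neighbor $i$ of $A$. At a unique neighbor, $\lambda_{A,i}\ne0$. So Lemma 3, (4) and independence give, for each fixed $A$,

$$\Pr[A\text{ is silent}]\le e^{-\tau\,\mathrm{vol}(A)/2}\qquad\text{if }\mathrm{vol}(A)\le\mu N. \tag{10}$$

*Lemma 8:* At every point in step 2), the set $T$ and each of its connected components are silent.

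*Proof:* Let $i$ be a unique neighbor of $T$, joined to the check $a$. Consider the iteration that added $a$, in which a set $T'$ became $T'\cup U\subseteq T$. No other check of $T$ meets $i$. Hence $i\notin\Gamma(T')$ and $\lambda_{U,i}=\lambda_{T,i}$, and (9) gives $\lambda_{T,i}(\mathbf d_i)=0$.

All checks of $T$ meeting a given block lie in one component. So a unique neighbor of a component is also a unique neighbor of $T$, with the same linear map. ∎

*Lemma 9:* The final set $T$ satisfies

$$\Pr[\mathrm{vol}(T)>\nu N/2]\le2\cdot4^me^{-\tau\nu N/4}.$$

*Proof:* Consider the first iteration after which the volume exceeds $\nu N/2$. It replaces some $T'$ with $\mathrm{vol}(T')\le\nu N/2$ by $T'\cup U$.

Suppose that $\mathrm{vol}(U)<\mu N/2$. By Lemma 8, $T'\cup U$ is then a silent set with volume between $\nu N/2$ and $\mu N$. By (10), such a set exists with probability at most $2^me^{-\tau\nu N/4}$.

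Suppose instead that $\mathrm{vol}(U)\ge\mu N/2$. Since $|\Gamma(T')|\le\nu N/2$, Lemma 3 gives at least $\nu N/2$ blocks $i\notin\Gamma(T')$ with $\lambda_{U,i}\ne0$. For a fixed pair $(T',U)$ of this kind, (4) shows that (9) holds with probability at most $e^{-\tau\nu N/2}$. There are at most $4^m$ pairs. Adding the two bounds proves the lemma. ∎

*Theorem 2:* For every $\mathbf w\in F_2^n$ and every $p\in[p_1,1/2]$, Algorithm B finds a codeword nearest to $\mathbf w+\mathbf Z_p$ in expected time $O(n^4)$.

*Proof:* By Lemma 7, only step 3) needs attention. It never takes more than $2^m\mathrm{poly}(N)$ time. By Lemma 9 and (7), the event $\mathrm{vol}(T)>\nu N/2$ contributes at most

$$8^me^{-\tau\nu N/4}\,\mathrm{poly}(N)\le(2/e)^{\tau\nu N/4}\,\mathrm{poly}(N)=o(1)$$

to its expected time.

Outside this event, every component is a connected silent set of volume at most $\mu N$. Each check is adjacent to at most $\Delta=2^{j_1}b^2$ others, and $\Delta\le b^{O(1)}$ by (5). A connected set of $s$ checks is determined by a walk around a spanning tree, so there are at most $m\Delta^{2s}$ such sets.

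Each of them has volume at least $2^{j_0}s$, and $\tau2^{j_0}\ge b$. If its volume is at most $\mu N$, then by (10) it is silent with probability at most $e^{-bs/2}$. It meets at most $2^{j_1}s$ blocks, so Lemma 5 handles it in time $2^s\mathrm{poly}(s)$. The expected time spent on these components is at most

$$m\sum_{s\ge1}\bigl(2\Delta^2e^{-b/2}\bigr)^s\,\mathrm{poly}(s).$$

For large $b$ we have $2\Delta^2e^{-b/2}\le1/2$, and this is $O(N)$. ∎

## V. EXPECTED, SMOOTHED AND WORST-CASE COMPLEXITY

Putting the two algorithms together gives our main result.

*Theorem 3:* Let $0<p_0<p_1\le1/2$ and $0<R<1-h(p_0)$. There are an asymptotically good family of binary LDPC codes of rate at least $R$ and a deterministic decoder, which is not given $p$, with the following properties.

1) On every input it returns a nearest codeword, using polynomial storage.
2) If any codeword is sent over a BSC with $0\le p\le p_0$, the expected time is $O(n)$ and the block error probability is $2^{-\Omega(n)}$.
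3) If any word of $F_2^n$ is sent over a BSC with $p_1\le p\le1/2$, the expected time is $O(n^4)$.

*Proof:* Use the codes of Lemma 4. Run Algorithms A and B in alternating steps and return the first answer. It is a nearest codeword by Lemmas 6 and 7, and the storage is polynomial by Lemma 5. Theorems 1 and 2 give the time bounds.

For the error probability, suppose that $W<w_{j_1}$ in the proof of Theorem 1. Then stage $j_1$ accepts the transmitted codeword. The proof of Lemma 6 shows that every nearest codeword is a candidate in that stage, which has only one candidate. So both algorithms return the transmitted codeword. ∎

**Note**: Appending zero coordinates makes the rate tend to exactly $R$ without affecting 1)–3).

*Corollary 1:* Let $0<R<1$, let $p_R\in(0,1/2)$ be the Shannon limit defined by $h(p_R)=1-R$, and let $0<\epsilon<p_R$. One asymptotically good LDPC family of rate at least $R$ has expected polynomial ML complexity for every $p\in[0,1/2]$ outside $(p_R-\epsilon,p_R)$. For $p\le p_R-\epsilon$, the expected complexity is linear and the error probability is exponentially small.

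*Proof:* Take $p_0=p_R-\epsilon$ and $p_1=p_R$. ∎

*Corollary 2:* For every $0<R<1$ and $0<\sigma\le1/2$, there is an asymptotically good LDPC family of rate at least $R$, depending on $\sigma$, with an exact nearest codeword algorithm such that

$$\max_{\mathbf w\in F_2^n}\mathbb E\bigl[\text{time on input }\mathbf w+\mathbf Z_\sigma\bigr]=O(n^4).$$

*Proof:* Take $p_1=\sigma$, and take $p_0<\sigma$ small enough that $R<1-h(p_0)$. ∎

At $p=1/2$ the decoder is an exact quantizer for a uniform binary source. The next corollary shows that the codes approach the rate-distortion bound as $R$ approaches $I_0=1-h(p_0)$.

*Corollary 3:* The codes of Theorem 3 have rate at most $I_0+o(1)$. For large $n$, the mean distance from a uniform word to the code is at most $(p_0+\sqrt{I_0-R})\,n$.

*Proof:* The first claim is the converse to the coding theorem at $p_0$. By part 2) of Theorem 3, the decoding region of each codeword contains at least $2^{n(h(p_0)-o(1))}$ words within distance $\rho=p_0n+n^{2/3}$ of it. These regions are disjoint, so a fraction at least $2^{-n(I_0-R+o(1))}$ of all words lies within distance $\rho$ of $C$. If the mean distance is $\rho+tn$ with $t>0$, the bounded differences inequality [21] bounds the same fraction above by $e^{-2t^2n}$. Hence $t^2\le\frac{\ln2}{2}(I_0-R)+o(1)$, which proves the second claim. ∎

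None of this gives a polynomial bound in the worst case. There our decoder takes time at most $2^m\mathrm{poly}(n)\le2^{n/b}\mathrm{poly}(n)$, and the algorithm of [7] is asymptotically faster if storage is unrestricted. Our analysis also gives no polynomial bound for $p_0<p<p_1$, where we control neither the number of weak blocks nor the number of ties. This interval can be made as short as desired, but our guarantees on the relative distance and the error exponent shrink with it. We leave open whether a single asymptotically good family can have expected polynomial ML complexity at every $p$.

## REFERENCES

[1] E. R. Berlekamp, R. J. McEliece and H. C. A. van Tilborg, "On the inherent intractability of certain coding problems," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[2] J. Bruck and M. Naor, "The hardness of decoding linear codes with preprocessing," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

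[3] V. Guruswami and A. Vardy, "Maximum-likelihood decoding of Reed-Solomon codes is NP-hard," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] W. Xu and B. Hassibi, "On the complexity of exact maximum-likelihood decoding for asymptotically good low density parity check codes," arXiv:cs/0702147, 2007.

[5] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[6] Y. Zhao, Y. Yuan and D. E. Liu, "Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time," arXiv:2612.37329.

[7] S. Silas, "List decoding binary LDPC codes up to capacity in subexponential time," arXiv:2612.45669.

[8] OpenAI, "The exponential time hypothesis is false," preprint, 2026.

[9] J. Feldman and C. Stein, "LP decoding achieves capacity," *Proc. SODA*, 2005.

[10] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

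[11] M. S. Pinsker, "On the complexity of decoding," *Probl. Peredachi Inf.*, vol. 1, 1965.

[12] E. L. Blokh and V. V. Zyablov, "Coding of generalized concatenated codes," *Probl. Peredachi Inf.*, vol. 10, 1974.

[13] G. D. Forney, Jr., "Generalized minimum distance decoding," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[14] D. J. Taipale and M. B. Pursley, "An improvement to generalized-minimum-distance decoding," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[15] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Peredachi Inf.*, vol. 10, 1974.

[16] E. Martinian and J. S. Yedidia, "Iterative quantization using codes on graphs," *Proc. Allerton Conf.*, 2003.

[17] A. A. Kovalev and L. P. Pryadko, "Fault tolerance of quantum low-density parity check codes with sublinear distance scaling," *Phys. Rev. A*, vol. 87, 020304(R), 2013.

[18] A. Békéssy, P. Békéssy and J. Komlós, "Asymptotic enumeration of regular matrices," *Studia Sci. Math. Hungar.*, vol. 7, 1972.

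[19] C. R. P. Hartmann and L. D. Rudolph, "An optimum symbol-by-symbol decoding rule for linear codes," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[20] D. Lokshtanov and J. Nederlof, "Saving space by algebraization," *Proc. STOC*, 2010.

[21] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.
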